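\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cl}[theo]{Claim}
\newtheorem{coro}[theo]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theo]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\dtv}{\mathsf{d_{TV}}}
\newcommand{\tilt}{\mathsf{tilt}}
\newcommand{\icond}{\textsf{ICOND}}
\newcommand{\Toss}{\textsf{Toss}}
\newcommand{\Sq}{\textsf{Square}}
\newcommand{\Br}{\textsf{Branch}}
\newcommand{\Mass}{\textsf{Mass}}
\newcommand{\BT}{\textsf{BranchTest}}
\newcommand{\LT}{\textsf{LevelTest}}
\newcommand{\accept}{\textsf{Accept}}
\newcommand{\reject}{\textsf{Reject}}
\newcommand{\cT}{\mathcal{T}}

\title{Nearly Instance-Optimal Tolerant Testing of Samplers\\ with Interval Conditioning}
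\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A verifier for a sampling program should accept small deviations from the target distribution $Q$ and reject large ones. Bhattacharyya, Chakraborty, Pote, Sarkar and Sen gave two such verifiers over the integers, based on interval conditioning. One tolerates pointwise multiplicative error, and the other tolerates error in total variation. Their query bounds are quadratic in $\log(1/Q(x))$, quartic in the inverse of the gap $\gamma$, and proportional to a smoothness parameter called tilt.

We give testers for the same two problems that make $\tO((1+H(Q))/\gamma^2)$ and $\tO((1+H(Q))^2/\gamma^2)$ queries, where $H$ is the Shannon entropy. Neither bound involves tilt or the distribution under test. The first saves a factor of nearly $\log n$ over the best earlier bound even when $Q$ is uniform on $n$ points. Both follow from sharper bounds in terms of two explicit functionals of $Q$. We prove lower bounds for every individual $Q$ that match these functionals, up to polylogarithmic factors and the level at which the tail of $Q$ is truncated.
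\end{abstract}

\section{Introduction}

Simulation, inference and learning rely on programs that claim to sample from a specified distribution. Such programs are seldom exact, so verifying one is a problem of \emph{tolerant} identity testing. We are given a known target $Q$ and access to the output distribution $P$. We must accept if $P$ is $\eps$-close to $Q$ and reject if it is $\eta$-far. We write $\gamma=\eta-\eps$ for the gap.

With independent samples the cost of this task is polynomial in the size of the domain. Conditional sampling \cite{CFGM,CRS} avoids that cost by letting the tester restrict $P$ to a set of its choice. We study the model in which the set must be an interval of integers \cite{CRS}. This access suits inverse transform samplers, where restricting the output amounts to restricting the uniform seed \cite{BCPSS}.

For a domain of size $n$, Canonne, Ron and Servedio \cite{CRS} showed that uniformity testing needs $\Omega(\log n/\log\log n)$ interval queries. Without tolerance, $\tO(\log n/\eta^2)$ queries suffice, by a result of Adar, Fischer and Levi \cite{AFL}. Tolerant testers have been more expensive. The algorithms of \cite{CubeProbe,Adar} make $\tO(\log^2 n/\gamma^4)$ queries. The recent estimator of Price, Tian, Xun and Zhu \cite{PTXZ} conditions on prefixes, which are intervals, and gives $\tO(\log^2 n/\gamma^2)$.

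These bounds say nothing about infinite domains and do not improve for simple targets. Bhattacharyya, Chakraborty, Pote, Sarkar and Sen \cite{BCPSS} addressed both points. Their main theorem distinguishes $\ell_\infty(P,Q)\le2\eps$ from $\dtv(P,Q)\ge\eta$, where $\ell_\infty$ is the multiplicative distance, with
\begin{equation}\label{eq:old1}
\tO\Big(\gamma^{-4}\,\E_{x\sim P}\Big[\tilt_Q(x)\min\Big(\log^2\tfrac1{P(x)},\log^2\tfrac1{Q(x)}\Big)\Big]\Big)
\end{equation}
expected queries. It distinguishes $\dtv(P,Q)\le\eps$ from $\dtv(P,Q)\ge\eta$ with
\begin{equation}\label{eq:old2}
\tO\Big(\gamma^{-4}\,\E_{x\sim R}\Big[\tilt_R(x)\log^2\tfrac1{R(x)}\Big]\Big),\qquad R=\tfrac12(P+Q),
\end{equation}
expected queries. They ask for a lower bound in terms of tilt. Three questions follow. \emph{Does smoothness affect the cost at all? Does tolerance force the logarithm to be squared? Which feature of a given target determines how hard it is to test against?}

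We show that smoothness is not needed, and that the cost is governed by the law of $\log(1/Q(x))$ for $x\sim Q$. Multiplicative tolerance does not force the square, however small the gap is compared with $\eps$. Tolerance in total variation does force it at small gaps. Both answers hold target by target, in the spirit of the instance-optimal tester of Valiant and Valiant \cite{VV} for independent samples.

\paragraph{Organization}
Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:results} states the results. Section~\ref{sec:sim} turns interval queries into coin tosses on a dyadic tree. Section~\ref{sec:alg} gives the testers and Section~\ref{sec:hard} the hard instances. The supplementary material after the references contains every proof.

\section{Preliminaries}\label{sec:prelim}

We write $\log$ for the binary logarithm, $H(Q)$ for the entropy in bits, and $|B|$ for the length of a set $B\subseteq[0,1]$. The symbols $\tO$ and $\widetilde\Theta$ hide powers of the logarithm of their argument.

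\begin{defi}[Distances and tilt]
We put $\dtv(P,Q)=\frac12\sum_x|P(x)-Q(x)|$. The statement $\ell_\infty(P,Q)\le a$ means that $|P(x)-Q(x)|\le aQ(x)$ for all $x\in\Z$. As in \cite{BCPSS}, $\tilt_Q(x)$ is the supremum of $Q(y)/Q([y+1,x])$ over $y<x$ and of $Q(y)/Q([x,y-1])$ over $y>x$.
\end{defi}

\begin{defi}[The functionals $\Phi_1$ and $\Phi_2$]
For an integer $t$ let $W(t)=Q(\{x:Q(x)\le2^{1-t}\})$. For $r\in\{1,2\}$ and $\tau\in(0,1]$ let
\[
\Phi_r(\tau)=\max\{\,t^r\,W(t)^2\;:\;t\ge1,\ W(t)\ge\tau\,\}.
\]
\end{defi}

The function $W$ is non-increasing, equals $1$ for $t\le1$, and tends to $0$. Hence $1\le\Phi_r(\tau)<\infty$, even if $H(Q)$ is infinite. Markov's inequality gives $tW(t)\le1+H(Q)$, so
\begin{equation}\label{eq:ent}
\Phi_1(\tau)\le1+H(Q),\qquad\Phi_2(\tau)\le(1+H(Q))^2 .
\end{equation}

\paragraph{Access to Distributions}
The target $Q$ is known in full, and we count only queries to $P$. An \icond{} query names an interval $I\subseteq\Z$ and receives a fresh sample from $P$ conditioned on $I$. The choice $I=\Z$ gives an ordinary sample. Our testers query only $\Z$ and finite intervals of positive mass. Our lower bounds allow all intervals, with any fixed convention for those of mass zero.

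\subsection{Strata}\label{sec:strata}

Both testers bucket the domain by probability, as in \cite{BFFKRW}, but on a doubly exponential scale. Given $\gamma\in(0,1]$, put $\tau=\gamma/12$ and abbreviate $\Phi_r=\Phi_r(\tau)$. Let $J\ge1$ be the least integer with $W(2^J)<\tau$, and put
\[
L=\log(2\Phi_1/\tau^2),\qquad\xi=\tau/J,\qquad b=\lceil\log(1/\xi)\rceil,\qquad D=2^J+b .
\]
Since $2^{J-1}\tau^2\le\Phi_1$, we have $J\le L$, and both $b$ and $\log D$ are $O(L)$.

For $d\in\{2,4,\dots,2^J\}$ consider the finite set $S=\{x:2^{1-d}<Q(x)\le2^{1-d/2}\}$ and its mass $q=Q(S)$. We call $S$ a \emph{stratum} if $q\ge2\xi$. Whenever a stratum is fixed, $d$ and $q$ refer to it. We have $q\le W(d/2)$ and $W(d/2)\ge\tau$, and therefore
\begin{equation}\label{eq:strata}
q^2d\le2\Phi_1,\qquad q^2d^2\le4\Phi_2 .
\end{equation}
Let $S_*$ be the set of integers in no stratum. Then $Q(S_*)\le W(2^J)+2J\xi<3\tau$.

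Given a stratum $S$, partition $[0,1)$ into half-open \emph{cells} $C_x$, $x\in S$, of length $Q(x)/q$, placed in increasing order of $x$. A \emph{node} of depth $t$ is a half-open dyadic subinterval of $[0,1)$ of length $2^{-t}$. The children $u^-$ and $u^+$ of a node $u$ are its two halves.

\subsection{Multilevel Monte Carlo}

We use the following standard device \cite{Giles}. It was applied to distance estimation in \cite{PTXZ}.

\begin{lem}\label{lem:mlmc}
Let $n$ be a power of two. Suppose that $\E X^2\le V$ and $\E(X_k-X)^2\le V/k$ for $k=1,2,4,\dots,n$, and put $X_{1/2}=0$. For each such $k$, average $n/k$ fresh independent copies of $X_k-X_{k/2}$. The sum $Z$ of these averages satisfies $\E(Z-\E X)^2\le7V\log(2n)/n$.
\end{lem}

\section{Our Contributions}\label{sec:results}

\begin{theo}[Upper bounds]\label{thm:upper}
Let $Q$ be a known and $P$ an unknown distribution over $\Z$. Let $0\le\eps<\eta\le1$, $\gamma=\eta-\eps$ and $0<\delta\le1/3$. Each of the following testers errs with probability at most $\delta$ and obeys its query bound in every execution.
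\begin{itemize}
\item \BT{} distinguishes $\ell_\infty(P,Q)\le2\eps$ from $\dtv(P,Q)\ge\eta$. Its number of \icond{} queries is
\[
O\Big(\frac{\Phi_1(\gamma/12)}{\gamma^2}\,L^7\log\frac1\delta\Big)\;\le\;\tO\Big(\frac{1+H(Q)}{\gamma^2}\Big)\log\frac1\delta .
\]
\item \LT{} distinguishes $\dtv(P,Q)\le\eps$ from $\dtv(P,Q)\ge\eta$. Its number of \icond{} queries is
\[
O\Big(\frac{\Phi_2(\gamma/12)}{\gamma^2}\,L^6\log\frac1\delta\Big)\;\le\;\tO\Big(\frac{(1+H(Q))^2}{\gamma^2}\Big)\log\frac1\delta .
\]
\end{itemize}
\end{theo}

In the next theorem a tester may err with probability $1/3$. Its \emph{cost} is the supremum over $P$ of its expected number of queries.

\begin{theo}[Lower bounds for every target]\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $Q$ be any distribution over $\Z$, let $\gamma\in(0,1)$, let $t\ge2$ be an integer, and put $\Lambda=\log(t/\gamma)$.
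\begin{itemize}
\item[(a)] If $W(t)\ge C\gamma$, then distinguishing $P=Q$ from $\dtv(P,Q)\ge\gamma$ has cost at least $c\,tW(t)^2/(\gamma^2\Lambda)$.
\item[(b)] If $W(t)\ge C\gamma\Lambda^2$, then for some $\eps\in[0,1-\gamma]$, distinguishing $\dtv(P,Q)\le\eps$ from $\dtv(P,Q)\ge\eps+\gamma$ has cost at least $c\,t^2W(t)^2/(\gamma^2\Lambda^5)$.
\end{itemize}
\end{theo}

To compare the theorems, suppose that $Q$ has no atom heavier than $1/2$, so that the maxima defining $\Phi_r$ occur at some $t\ge2$. Every $t$ with $W(t)\ge\gamma$ has $\Lambda\le\Lambda_0:=\log(\Phi_1(\gamma)/\gamma^3)$. For a given gap and the worst $\eps$, we obtain the following bounds up to polylogarithmic factors, whenever the arguments of $\Phi_r$ are at most $1$.
\begin{center}
\begin{tabular}{lcc}
\hline
Tolerance & Lower bound & Upper bound\\
\hline
multiplicative & $\Phi_1(C\gamma)/\gamma^2$ & $\Phi_1(\gamma/12)/\gamma^2$\\
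total variation & $\Phi_2(C\gamma\Lambda_0^2)/\gamma^2$ & $\Phi_2(\gamma/12)/\gamma^2$\\
\hline
\end{tabular}
\end{center}

\paragraph{Technical Novelty}
\textsc{Tolerance without mass estimation.}
The tolerant testers cited above all estimate $P(x)$ at sampled points. With prefix queries, one such estimate already costs $\Omega(\log^2n)$ \cite{Adar}. \BT{} does not estimate $P(x)$ at sampled points. Its starting point is that $\ell_\infty\le2\eps$ implies $\chi^2\le4\eps^2$, while $\dtv\ge\eta$ implies $\chi^2\ge4\eta^2$. (For the role of the $\chi^2$ divergence in testing from independent samples, see \cite{DKW}.) We build a branching process whose expected number of splits measures $\chi^2$, and whose particles each spend only logarithmically many coin tosses per level. Particle splitting \cite{KH} and Bernoulli factories \cite{KO} are classical. The work lies in combining them so that the variance is controlled for arbitrary $P$.

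\textsc{Cost adapted to the target.}
\LT{} uses the multilevel estimator of \cite{PTXZ} on the alphabetic code tree \cite{GM} of each stratum. The new ingredient is a variance bound that scales with the mass of the stratum, however $P$ places mass between its points.

\textsc{Hardness against all intervals.}
Trees with independent random biases were used in \cite{Adar} against prefix queries. Our instances must also resist intervals that cross the boundaries of the tree, and must fit inside an arbitrary $Q$. Section~\ref{sec:hard} describes them.

\paragraph{Notable Features of the Bounds}
\textsc{No dependence on tilt.}
The next lemma compares Theorem~\ref{thm:upper} with \cite{BCPSS}.

\begin{lem}\label{lem:tilt}
Every distribution $R$ over $\Z$ satisfies $\E_{x\sim R}[\tilt_R(x)\log^2(1/R(x))]\ge H(R)^2/2$.
\end{lem}

By concavity of entropy, the expectation in \eqref{eq:old2} is at least $H(Q)^2/8$ for every $P$. The expectation in \eqref{eq:old1} is at least $H(Q)^2/2$ when the sampler is correct. Both can be far larger. For $P=Q=(\frac12,p,\frac12-p)$ they are at least $\frac12\log^2(1/p)$, whereas our testers make $\tO(\gamma^{-2})$ queries for all $p$. In particular, no lower bound can grow with tilt alone, which answers the question of \cite{BCPSS}.

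\textsc{Tight bounds for the standard samplers.}
For the usual families the truncation level has no effect.

\begin{coro}\label{cor}
Let $Q$ be uniform on $n$ points, or binomial, Poisson or geometric with standard deviation $n$, where $n$ exceeds an absolute constant. There is an absolute $c'>0$ such that, for gap $\gamma$ and the worst $\eps$, the optimal cost is $\widetilde\Theta(\log n/\gamma^2)$ with multiplicative tolerance when $\gamma\le c'$, and $\widetilde\Theta(\log^2n/\gamma^2)$ with total variation tolerance when $\gamma\le c'/(\log\log n)^2$.
\end{coro}

\section{Simulating Dyadic Coins from \icond}\label{sec:sim}

Fix a stratum $S$. Define $M:[0,1)\to[0,\infty)$ to equal $P(x)/Q(x)$ on $C_x$. Then
\[
\sum_{x\in S}|P(x)-Q(x)|=q\int_0^1|M-1| .
\]
Let $M_u$ be the average of $M$ over a node $u$. Define the \emph{bias} $\beta_u\in[-1,1]$ by $M_{u^\pm}=M_u(1\pm\beta_u)$, with $\beta_u=0$ if $M_u=0$. Let $I(u)$ be the smallest interval of $\Z$ that contains every $x\in S$ whose cell meets $u$.

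As in \cite{BCPSS}, we reach the continuous picture by rejection sampling. Here each point is spread over a length proportional to $Q(x)$, as in reductions from identity to uniformity testing \cite{Goldreich}.

\begin{algorithm}[H]
\caption{$\Toss(u)$}
\begin{algorithmic}[1]
\LOOP
\STATE $x\gets\icond(I(u))$
\IF{$x\in S$}
\STATE Draw $y$ uniformly from $C_x$. Return $+1$ if $y\in u^+$, and return $-1$ if $y\in u^-$.
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

A single toss can be very expensive. We will only need to bound the cost summed over a suitable tree. Call $u$ \emph{pure} if it lies inside one cell. Grow a tree $\cT$ from the root $[0,1)$. A node $u$ is a leaf if it is pure, or if some $x\in I(u)$ has $\xi Q(x)>q|u|$. Otherwise $u$ is internal and both its children belong to $\cT$.

\begin{lem}[Correctness of \Toss]\label{lem:toss}
If $M_u>0$, then $\Toss(u)$ has mean $\beta_u$ and makes $P(I(u))/(q|u|M_u)$ queries in expectation. The internal nodes of $\cT$ have depth less than $D$, its impure leaves have total length at most $2\xi/q$, and
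\[
q\sum_{u\text{ internal}}Q(I(u))\le2b+8\Phi_1 .
\]
\end{lem}

We also need a bit of mean about $\beta_u^2$. The product of two tosses has this mean, but it can be negative and its variance is close to $1$ when $\beta_u$ is small. We use instead the event that two random walks both avoid the origin.

\begin{algorithm}[H]
\caption{$\Sq(u,K)$}
\begin{algorithmic}[1]
\STATE $Z\gets0$, $Z'\gets0$
\FOR{$i=1$ to $K$}
\STATE $Z\gets Z+\Toss(u)$, \ $Z'\gets Z'+\Toss(u)$
\STATE If $ZZ'=0$, return $0$. Otherwise, if $|Z|\ge4\sqrt{i\ln K}$, return $1$.
\ENDFOR
\RETURN $1$
\end{algorithmic}
\end{algorithm}

\begin{lem}[Correctness of \Sq]\label{lem:square}
Let $K\ge3$ be an integer and let $M_u>0$. Then $\Sq(u,K)$ returns $1$ with probability between $\beta_u^2$ and $\beta_u^2+5/K$, and makes $O(\log K)$ tosses in expectation.
\end{lem}

\section{Our Algorithms}\label{sec:alg}

We describe the testers for $\delta=1/3$. A majority vote over $O(\log(1/\delta))$ runs gives the general case. Throughout, $A$ is a sufficiently large absolute constant.

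\subsection{The Divergence Estimator: \Br}

\Br{} sends particles down $\cT$. Its rules make the expected number of particles that visit $u$ essentially $q^2|u|M_u^2$, although the algorithm never learns $M_u$.

\begin{algorithm}[H]
\caption{$\Br(S,K)$}
\begin{algorithmic}[1]
\STATE Draw two samples from $P$. Unless both lie in $S$, return $0$.
\STATE Place one particle at the root of $\cT$.
\WHILE{some particle is at an internal node $u$}
\STATE Replace it by $1+\Sq(u,K)$ offspring. If there are two, record a \emph{split}.
\FOR{each offspring}
\STATE Call $\Toss(u)$ in pairs until a pair agrees. Move the offspring to the child with that sign.
\ENDFOR
\ENDWHILE
\RETURN the number $Y$ of splits
\end{algorithmic}
\end{algorithm}

For a faulty sampler $Y$ may have enormous variance, so we compare it with a smaller variable. Let $\cT'$ be obtained from $\cT$ by turning into a leaf the first node on each path with $M_u\le1/K$ or $M_u\ge9$. This tree is used only in the analysis. Put
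\[
\chi_S=\sum_{v\text{ leaf of }\cT'}|v|\,(M_v-1)^2 .
\]

\begin{lem}[Correctness of \Br]\label{lem:branch}
For every $P$, the output $Y$ can be coupled with a variable $0\le Y'\le Y$ such that
\[
\E Y'=q^2\chi_S-(P(S)-q)^2,\qquad\E Y'^2=O(q^2\chi_S\log K).
\]
Suppose also that $P(x)\le3Q(x)$ for all $x\in\Z$. Then, outside an event of probability at most $48D/K$, we have $Y=Y'$ and the number of queries equals a nonnegative random variable of mean $O((b+\Phi_1)\log K)$.
\end{lem}

The pruning does not hide any significant distance.

\begin{lem}\label{lem:l1}
If $0<r\le3$ and $\chi_S\le r^2$, then $\sum_{x\in S}|P(x)-Q(x)|\le qr+4\xi+2/K$.
\end{lem}

\subsection{The Tester for Multiplicative Tolerance: \BT}

The promise $\ell_\infty(P,Q)\le2\eps$ constrains each stratum separately, so the tester checks them one at a time.

\begin{algorithm}[H]
\caption{$\BT(P,Q,\eps,\eta)$}
\begin{algorithmic}[1]
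\STATE $n\gets\lceil AL^2/\xi^2\rceil$, \ $K\gets1000JnD$
\STATE Stop and \reject{} if the steps below ever exceed $AJn(b+\Phi_1)\log K$ queries.
\STATE Let $\widehat P$ be the empirical distribution of $n$ samples from $P$.
\STATE If $\widehat P(S_*)>3Q(S_*)+\xi$, \reject.
\FOR{each stratum $S$}
\STATE Let $\overline Y$ be the average of $n$ runs of $\Br(S,K)$.
\STATE $T_S\gets\big((\widehat P(S)-q)^2+\overline Y\big)^{1/2}$. If $T_S>2\eps q+\xi$, \reject.
\ENDFOR
\RETURN \accept
\end{algorithmic}
\end{algorithm}

\subsection{The Tester for Total Variation Tolerance: \LT}

This tester estimates $\sum_x\min(P(x),Q(x))=1-\dtv(P,Q)$ one stratum at a time. Fix $S$. For a node $u$ other than the root, let $B(u)$ be the smallest interval of $\Z$, possibly empty, containing every $x\in S$ whose cell has its midpoint in $u$. For the root let $B(u)=\Z$. Disjoint nodes have disjoint sets $B(u)$, and nested nodes have nested ones.

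The \emph{path} of $x\in S$ consists of the nodes $u_0,\dots,u_{l(x)}$ of depths $0,\dots,l(x)$ that contain the midpoint of $C_x$, where $l(x)=\lceil\log(1/|C_x|)\rceil+1\le d$. Its last node has length at most $|C_x|/2$, so $B(u_{l(x)})=\{x\}$.

The subroutine $\Mass(x,k)$ works as follows. For $i=1,\dots,l(x)$ it queries $B(u_{i-1})$ exactly $k$ times and records the fraction of answers in $B(u_i)$. It returns the product of these fractions, stopping as soon as one is zero.

\begin{lem}[Correctness of \Mass]\label{lem:mass}
Draw $x$ from $Q$ conditioned on $S$, and put
\[
X=q\min\big(1,P(x)/Q(x)\big),\qquad X_k=q\min\big(1,\Mass(x,k)/Q(x)\big).
\]
Then $\E(X_k-X)^2=O\big((q^2d+q\log(2k))/k\big)$ for every $P$.
\end{lem}

\begin{algorithm}[H]
\caption{$\LT(P,Q,\eps,\eta)$}
\begin{algorithmic}[1]
\FOR{each stratum $S$}
\STATE Let $n$ be the least power of two that is at least $AL^2(q^2d+q)/\xi^2$.
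\STATE Compute the estimate $Z_S$ of Lemma~\ref{lem:mlmc} for the variables of Lemma~\ref{lem:mass}. Within one copy of $X_k-X_{k/2}$, both terms use the same $x$.
\ENDFOR
\STATE \accept{} if $1-\sum_SZ_S\le(\eps+\eta)/2$, and \reject{} otherwise.
\end{algorithmic}
\end{algorithm}

\section{Hard Samplers for Every Target}\label{sec:hard}

The notation of this section and of Appendix~\ref{app:lower} is independent of the strata. Fix $Q$ and $t$, put $w=W(t)$ and $d=\lfloor(t-1)/11\rfloor$, and assume $d\ge1$. Lay out all $x\in\Z$ in order as cells $C_x\subseteq[0,1]$ of length $Q(x)$. A cell is \emph{light} if its length is at most $2^{1-t}\le2^{-11d}$. The union $E$ of the light cells has length $w$. We construct a random density $f$ on $[0,1)$ and set $P(x)=\int_{C_x}f$. The construction has parameters $\beta,\kappa\in[0,1/2]$ and a \emph{tag rule} $z:\Z\to\{0,1\}$.

\paragraph{Dice}
Nodes are now $4$-adic intervals. The four children of a node carry the labels $0,+1,-1,0$ from left to right. A \emph{turn} is a step from a node of depth at least $d$ to a child with a nonzero label. On each path from the root, the \emph{terminal} is the first node at which $d$ turns have been made or depth $5d$ has been reached. It is \emph{full} if $d$ turns have been made.

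Each proper ancestor $u$ of a terminal that has depth at least $d$ receives an independent uniform sign $s_u\in\{\pm1\}$. All other nodes have $s_u=0$. The \emph{die} at $u$ selects a child of label $a$ with probability $(1+\beta s_ua)/4$. Rolling dice from the root defines a density $f_0$ that is constant on each terminal. On a full terminal $v$ it equals $m(k_v)$, where
\[
m(k)=(1+\beta)^k(1-\beta)^{d-k}
\]
and $k_v$ counts the turns on the path to $v$ with $s_ua=+1$. Outer children always have probability $1/4$. This keeps neighbouring nodes comparable, much as in Kahane's construction of smooth singular measures \cite{Kahane}.

\paragraph{Tags}
The \emph{tag} of a full terminal $v$ is $z(k_v)$. Cut $E\cap v$ at a median point into two parts of equal length. Put $f=f_0(1+\kappa z(k_v))$ on the left part and $f=f_0(1-\kappa z(k_v))$ on the right part. Elsewhere put $f=f_0$. The mass of each terminal is unchanged.

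\begin{lem}[Distance]\label{lem:dist}
Let $g(k)=\max(0,\kappa m(k)-|m(k)-1|)$ and let $k\sim\mathrm{Bin}(d,1/2)$. There are $\Gamma\ge0$ and $w'\ge w-e^{-d/2}$, both independent of $z$, such that
\[
\Big|\,2\E\,\dtv(P,Q)-\Gamma-w'\,\E\big[|m(k)-1|+z(k)g(k)\big]\Big|\le5\cdot2^{-d}.
\]
Moreover, $\dtv(P,Q)$ is within $10\cdot2^{-d}$ of its mean with probability at least $0.99$.
\end{lem}

\begin{lem}[From intervals to dice]\label{lem:dice}
Consider a tester of cost $N_0$, and put $N=\lceil2^{18}N_0\rceil$. There is a simulator that reproduces its execution except with probability $0.01$. The simulator does not know $\beta$, $z$ or the signs, and sees the instance only by rolling dice and reading at most $N$ tags. For every instance, the expected number of \emph{repeated} rolls, meaning rolls of a die that was rolled before, is at most $\rho=N(\log N+4)$.
\end{lem}

A die rolled once looks fair, and this gives part (a) of Theorem~\ref{thm:lower}. For part (b), observe that a tag increases the distance only where $m(k_v)$ is close to $1$. We use a periodic tag rule that covers exactly this window within one period, and compare it with its shift by half a period. We prove that the two rules look alike until about $d$ signs have been learned, and each sign takes about $\beta^{-2}$ rolls.

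\section{Conclusion}

With interval conditioning, the cost of tolerant testing is governed by the probabilities of the target and not by their arrangement on the line. It is at most nearly linear in the entropy for multiplicative tolerance and nearly quadratic for total variation tolerance. The functionals $\Phi_1$ and $\Phi_2$ describe it target by target.

\paragraph{Limitations}
The upper and lower bounds truncate $Q$ at different levels, and we have not optimized the logarithmic factors. The bounds match for the worst $\eps$ at a given gap, and the quadratic lower bound requires a small gap. Optimality refers to the worst $P$ for each $Q$. For particular faulty samplers, such as those of very small support, \eqref{eq:old1} can be smaller than our bound; interleaving the two testers achieves the minimum of both. We count queries only and report no experiments.

\appendix
\section*{Supplementary Material}

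Appendix~\ref{app:prelim} proves two elementary lemmas and Appendix~\ref{app:sub} analyzes the subroutines. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two theorems. Appendix~\ref{app:std} treats the standard families.

\section{Extended Preliminaries}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:mlmc}]
The means telescope to $\E Z=\E X_n$, so the squared bias is at most $V/n$. Also $\E(X_k-X_{k/2})^2\le2V/k+4V/k$. Each of the $\log(2n)$ independent averages therefore has variance at most $6V/n$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
We may assume that the support has at least two points. Write $h(x)=\log^2(1/R(x))$. If $x<y$ are consecutive support points, then $R(x)\tilt_R(x)\ge R(y)$ and $R(y)\tilt_R(y)\ge R(x)$. Their joint contribution to the expectation is thus at least
\[
R(y)h(x)+R(x)h(y)\ge R(x)h(x)+R(y)h(y),
\]
because $(R(y)-R(x))(h(x)-h(y))\ge0$. Each support point lies in one or two such pairs. Summing over pairs shows that twice the expectation is at least $\E_Rh\ge H(R)^2$.
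\end{proof}

We use the ballot theorem in the following form \cite[Section 3.10]{GS}. If $Z_i$ is a walk from $0$ with independent, identically distributed $\pm1$ steps, then $\Pr(Z_1Z_2\cdots Z_i\ne0)=\E|Z_i|/i$.

\section{Correctness Proofs of Subroutines}\label{app:sub}

\subsection{Correctness of \Toss}

\begin{proof}[Proof of Lemma~\ref{lem:toss}]
One iteration produces a point of a given set $U\subseteq u$ with probability
\[
\sum_{x\in S}\frac{P(x)}{P(I(u))}\cdot\frac{|C_x\cap U|}{|C_x|}=\frac{q}{P(I(u))}\int_UM .
\]
Taking $U=u^\pm$ gives the mean and the expected cost.

Next, an integer $x$ lies in $I(u)$ for at most two members $u$ of any family of disjoint impure nodes. Indeed, if $u$ is impure and $x\in I(u)$, there are consecutive elements $x'<x''$ of $S$ with $x\in[x',x'']$ whose cells both meet $u$. Then $u$ contains the common endpoint of those cells, and there are at most two such pairs for a given $x$.

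Each impure leaf $u$ has some $x\in I(u)$ with $|u|<\xi Q(x)/q$. Each $x$ serves at most two leaves, so their total length is at most $2\xi/q$.

If $u$ is internal of depth $t$, every $x\in I(u)$ has $Q(x)\le2^{b-t}$. Since $I(u)$ meets $S$, this gives $t-b+1<d$, and so $t<D$. It also shows that the sum of $Q(I(u))$ over internal nodes of depth $t$ is at most $2W(t-b+1)$. For $1\le s\le d/2$ we have $W(s)\ge\tau$ and hence $W(s)\le\sqrt{\Phi_1/s}$. Therefore
\[
\sum_{u\text{ internal}}Q(I(u))\le2b+2\sum_{s=1}^{d-1}W(s)\le2b+4\sum_{s=1}^{d/2}W(s)\le2b+8\sqrt{\Phi_1d/2}.
\]
Multiply by $q$ and apply \eqref{eq:strata}.
\end{proof}

\subsection{Correctness of \Sq}

\begin{proof}[Proof of Lemma~\ref{lem:square}]
Write $\beta=\beta_u$ and extend both walks to time $K$. Let $\mathcal A_i$ be the event that neither is at $0$ at any of the times $1,\dots,i$. The ballot theorem gives $\Pr(\mathcal A_i)=(\E|Z_i|/i)^2$. Since $|\E Z_i|\le\E|Z_i|\le(\E Z_i^2)^{1/2}$,
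\[
\beta^2\le\Pr(\mathcal A_i)\le\beta^2+1/i .
\]
Let $\mathcal G$ be the event that, for all $i\le K$, both walks differ from $\beta i$ by less than $2\sqrt{i\ln K}$. By Hoeffding's inequality, $\mathcal G$ fails with probability at most $4/K$.

On $\mathcal A_K$ the output is $1$. Conversely, suppose that $\mathcal G$ holds and that $1$ is returned inside the loop at time $i$. Then $|\beta|i>2\sqrt{i\ln K}$. This inequality persists at later times, so neither walk returns to $0$ by time $K$, and $\mathcal A_K$ holds. A return after the loop also implies $\mathcal A_K$. The probability of output $1$ is thus between $\Pr(\mathcal A_K)$ and $\Pr(\mathcal A_K)+4/K$.

On $\mathcal G$ the algorithm stops by time $i_0=\lceil36\ln K/\beta^2\rceil$, where $i_0=\infty$ if $\beta=0$. The probability that it continues past round $i$ is therefore at most $\beta^2+1/i$ for $1\le i<i_0$, and at most $4/K$ for $i\ge i_0$. These probabilities sum over $i<K$ to $O(\log K)$.
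\end{proof}

\subsection{Correctness of \Br}

Put $e_u=|u|M_u^2\beta_u^2$. The sum of $|v|M_v^2$ over the two children $v$ of $u$ is $|u|M_u^2+e_u$. Hence, for any node $u$ of $\cT$ or $\cT'$, with internal nodes and leaves taken in that tree,
\begin{equation}\label{eq:energy}
\sum_{v\subseteq u\text{ internal}}e_v=\sum_{v\subseteq u\text{ leaf}}|v|M_v^2-|u|M_u^2 .
\end{equation}

\begin{cl}\label{cl:bias}
The sum of $|u|\beta_u^2$ over the internal nodes of $\cT'$ is at most $72\chi_S\ln(2K)$.
\end{cl}

\begin{proof}
Put $\theta=1/K$ and $\phi(y)=\frac{y-1}{1+\theta}-\ln\frac{y+\theta}{1+\theta}$ for $y\ge0$. Then $\phi(1)=\phi'(1)=0$ and $\phi''(y)=(y+\theta)^{-2}$, so $\phi\ge0$. For $y\ge1/2$ we have $\phi(y)\le2(y-1)^2$, and for $y<1/2$ we have $\phi(y)\le\ln(2K)$. In both cases $\phi(y)\le4\ln(2K)(y-1)^2$.

An internal node $u$ of $\cT'$ has $M_u>\theta$, so $\phi''\ge1/(9M_u^2)$ on $[0,2M_u]$. Consequently
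\[
\tfrac12\phi(M_{u^+})+\tfrac12\phi(M_{u^-})-\phi(M_u)\ge\beta_u^2/18 .
\]
Multiply by $|u|$ and sum. The left side telescopes to at most $\sum_{v\text{ leaf}}|v|\phi(M_v)\le4\chi_S\ln(2K)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Particles only enter nodes with $M_u>0$, so every call is well defined. By Lemma~\ref{lem:square} we can mark some splits as \emph{spurious}, using independent randomness, so that a particle at $u$ makes a genuine split with probability exactly $\beta_u^2$ and a spurious one with probability at most $5/K$. At every spurious split, delete the second offspring and its descendants. Call what remains the \emph{ideal process}. Let $Y'$ count its genuine splits at internal nodes of $\cT'$. Clearly $Y'\le Y$.

\emph{First moment.} An offspring born at $u$ moves to $u^\pm$ with probability $(1\pm\beta_u)^2/(2(1+\beta_u^2))$. An ideal particle has $1+\beta_u^2$ offspring on average, so the expected number it sends to $u^\pm$ is
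\[
\frac{(1\pm\beta_u)^2}{2}=\frac{|u^\pm|M_{u^\pm}^2}{|u|M_u^2}.
\]
The root is occupied with probability $P(S)^2=q^2M_{\rm root}^2$. By induction, $u$ is visited by $q^2|u|M_u^2$ ideal particles on average, and these make $q^2e_u$ genuine splits. Since $M_{\rm root}=\sum_{v\text{ leaf}}|v|M_v$, equation \eqref{eq:energy} gives $\E Y'=q^2(\chi_S-(M_{\rm root}-1)^2)$, as required.

\emph{Second moment.} If $\cT'$ has no internal node, then $Y'=0$. Otherwise its internal nodes have $M_u<9$ and its leaves have $M_v\le18$. For internal $u$, let $y_u$ be the expected number of counted splits made by one offspring born at $u$ and by its descendants. Every particle at $u$ has at least one offspring, so \eqref{eq:energy} gives
\[
y_u\le\frac1{|u|M_u^2}\sum_{v\subsetneq u\text{ internal}}e_v\le\frac{18|u|M_u}{|u|M_u^2}=\frac{18}{M_u}.
\]
Consider an ordered pair of distinct counted splits. Either one descends from the other, or they descend from the two different offspring of a unique third counted split. The two families created by a split are independent. Summing over the internal nodes of $\cT'$, we get
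\[
\E Y'^2=q^2\sum_ue_u(1+4y_u+2y_u^2)\le q^2\sum_u|u|\beta_u^2\,(M_u^2+72M_u+648).
\]
This is $O(q^2\chi_S\log K)$ by $M_u<9$ and Claim~\ref{cl:bias}.

\emph{The case $P\le3Q$.} Now $M\le3$. The ideal process calls \Sq{} at most $9D$ times in expectation, so it contains a spurious split with probability at most $45D/K$. Every node $v$ at which $\cT$ was pruned has $M_v\le1/K$. By \eqref{eq:energy} for $\cT$, the expected number of genuine ideal splits at or below such nodes is at most $\sum_v3|v|M_v\le3/K$. If neither kind of split occurs, the real and ideal processes coincide and $Y=Y'$. The exceptional probability is at most $48D/K$.

A pair of tosses agrees with probability at least $1/2$, so each visit to an internal node uses $O(\log K)$ tosses in expectation. By Wald's identity and Lemma~\ref{lem:toss}, the expected number of queries of the ideal process is at most
\[
2+O(\log K)\sum_uq^2|u|M_u^2\cdot\frac{P(I(u))}{q|u|M_u}\le2+O(\log K)\cdot9q\sum_uQ(I(u))=O((b+\Phi_1)\log K).
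\]
Here the sums run over the internal nodes of $\cT$ with $M_u>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:l1}]
Put $\psi(y)=(y-1)^2/(2r)+r/2$. Then $\psi(y)\ge|y-1|$ for all $y$, and $\psi(y)\ge(y-1)^2/6\ge y+1$ for $y\ge9$.

Let $v$ be a leaf of $\cT'$. The average of $|M-1|$ over $v$ equals $|M_v-1|$ if $v$ is pure. In every case it is at most $M_v+1=|M_v-1|+2\min(M_v,1)$. So it is at most $\psi(M_v)$ if $v$ is pure or $M_v\ge9$, and at most $\psi(M_v)+2/K$ if $M_v\le1/K$. Any other $v$ is an impure leaf of $\cT$, where the average is at most $\psi(M_v)+2$. By Lemma~\ref{lem:toss},
\[
\int_0^1|M-1|\le\frac{\chi_S}{2r}+\frac r2+\frac2K+\frac{4\xi}q\le r+\frac2K+\frac{4\xi}q .
\]
Multiply by $q\le1$.
\end{proof}

\subsection{Correctness of \Mass}

Fix $k\ge1$. Write $P_u=P(B(u))$ and $R_u=P_u/|u|$, so that $R_{\rm root}=1$ and $P_{u^+}+P_{u^-}\le P_u$. Call a node \emph{tame} if $R\le k$ at that node and at all its ancestors. Call $u$ \emph{lopsided} if it has a child $v$ with $P_v<P_u/4$.

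\begin{cl}\label{cl:lop}
The sum of $P_u$ over tame lopsided nodes of depth less than $d$ is at most $8\ln(2ek)$.
\end{cl}

\begin{proof}
The function $\phi(y)=y\ln(2ek/y)$, with $\phi(0)=0$, is nonnegative and increasing on $[0,2k]$. Let $u$ be tame with $P_u>0$, let $v$ be its child with the smaller value $P_v$, and put $p=P_v/P_u$. Then $R_v=2pR_u$, and the other child has $R\le2(1-p)R_u\le2k$. Writing $h$ for the binary entropy in nats, we get
\[
|u|\phi(R_u)-|u^+|\phi(R_{u^+})-|u^-|\phi(R_{u^-})\ge P_u(\ln2-h(p)).
\]
The right side is nonnegative, and it is at least $P_u/8$ when $p<1/4$. If $P_u=0$, the left side is zero. Summed over the tame nodes of depth less than $d$, the left side telescopes to at most $\phi(1)=\ln(2ek)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mass}]
First fix $x$. If $P(x)=0$, then $X_k=X=0$. Otherwise put
\[
p_i=P_{u_i}/P_{u_{i-1}},\qquad s(x)=\frac1k\sum_{i=1}^{l(x)}\frac1{p_i},\qquad\mu=\min(1,P(x)/Q(x)).
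\]
The variable $U=\Mass(x,k)/P(x)$ is distributed as a product of independent normalized binomials. It has mean $1$, and $\E U^2\le\prod_i(1+1/(kp_i))\le e^{s(x)}$. Considering $P(x)\le Q(x)$ and $P(x)>Q(x)$ separately shows that $|X_k-X|\le q\min(1,\mu|U-1|)$. If $s(x)\le1$, use $\E(U-1)^2\le2s(x)$. If $s(x)>1$, use $\E|U-1|\le2$. In both cases
\begin{equation}\label{eq:point}
\E[(X_k-X)^2\mid x]\le2q^2\mu\,s(x).
\end{equation}

If the path of $x$ includes a node $v$, then $|C_x|<4|v|$ and the midpoint of $C_x$ lies in $v$. The points whose path includes $v$ therefore have $Q$-mass at most $5q|v|$. Their $P$-mass is at most $P_v$.

The first non-tame nodes on the various paths are disjoint, and each satisfies $|v|<P_v/k$. Their total length is at most $1/k$. So the points with a non-tame node on their path have $Q$-mass at most $5q/k$, and they contribute at most $5q^2/k$ to $\E(X_k-X)^2$.

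By \eqref{eq:point}, the remaining points contribute at most
\[
2q\sum_x\min(P(x),Q(x))\,s(x)\le\frac{2q}k\sum_{(u,v)}\min(P_v,5q|v|)\frac{P_u}{P_v}.
\]
The last sum is over tame nodes $u$ of depth less than $d$ and their children $v$ with $P_v>0$. A term with $P_v\ge P_u/4$ is at most $20q|v|$, and such terms total at most $20qd$. Any other term is at most $P_u$ with $u$ lopsided. By Claim~\ref{cl:lop}, those terms total at most $16\ln(2ek)$. The lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Analysis of \BT}

Consider the execution in which every step is carried out, with no query limit and no early rejection. It ends almost surely, because the trees are finite. For each stratum let $\overline{Y'}$ be the average of the $n$ variables $Y'$ from Lemma~\ref{lem:branch}, and put
\[
T'_S=\big((\widehat P(S)-q)^2+\overline{Y'}\big)^{1/2}\le T_S .
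\]
Let $\mathcal G$ be the event that $|\widehat P(S_*)-P(S_*)|\le\xi$ and that $|T_S'-q\sqrt{\chi_S}|\le\xi$ for every stratum $S$.

\begin{cl}\label{cl:good}
For every $P$, we have $\Pr(\mathcal G)\ge19/20$.
\end{cl}

\begin{proof}
Put $U=(P(S)-q)^2+\overline{Y'}$. By Lemma~\ref{lem:branch}, $U$ has mean $q^2\chi_S$ and variance $O(q^2\chi_S\log K/n)$. If $\chi_S=0$, then $U=0$ almost surely. Otherwise $(\sqrt U-\sqrt{\E U})^2\le(U-\E U)^2/\E U$. In both cases $\E(\sqrt U-q\sqrt{\chi_S})^2=O(\log K/n)$.

The triangle inequality in the plane gives $|T_S'-\sqrt U|\le|\widehat P(S)-P(S)|$. The empirical mass of any set has mean squared error at most $1/n$. By Markov's inequality and a union bound, $\mathcal G$ fails with probability $O(J\log K/(n\xi^2))$. We have $J\le L$, $\log K=O(L+\log A)$ and $n\xi^2\ge AL^2$, so this is at most $1/20$ for large $A$.
\end{proof}

\subsubsection*{Completeness}
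Suppose that $\ell_\infty(P,Q)\le2\eps$. Then $P\le3Q$, and $\sqrt{\chi_S}\le2\eps$ for every stratum. Except with probability $Jn\cdot48D/K<1/20$, no run of \Br{} meets the exceptional event of Lemma~\ref{lem:branch}. In that case $T_S=T_S'$ for all $S$, and the total number of queries equals a variable of mean $O(Jn(b+\Phi_1)\log K)$. For large $A$, this variable exceeds the query limit with probability at most $1/20$. On $\mathcal G$ we have $T_S'\le2\eps q+\xi$ and $\widehat P(S_*)\le3Q(S_*)+\xi$. So the tester accepts with probability at least $17/20$.

\subsubsection*{Soundness}
Suppose that $\mathcal G$ holds and that the tester accepts. For each stratum,
\[
q\sqrt{\chi_S}\le T_S'+\xi\le T_S+\xi\le2\eps q+2\xi .
\]
Apply Lemma~\ref{lem:l1} with $r=2\eps+2\xi/q$, which is at most $3$ because $q\ge2\xi$. Since $1/K\le\xi$, it gives $\sum_{x\in S}|P(x)-Q(x)|\le2\eps q+8\xi$. The set $S_*$ contributes at most $P(S_*)+Q(S_*)\le4Q(S_*)+2\xi\le14\tau$. Altogether
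\[
2\dtv(P,Q)\le2\eps+8J\xi+14\tau=2\eps+22\tau<2\eta .
\]
Hence a distribution with $\dtv(P,Q)\ge\eta$ is rejected whenever $\mathcal G$ holds.

\subsubsection*{Query Complexity}
We have $n=O(L^4/\gamma^2)$, and each of $J$, $b$ and $\log K$ is $O(L)$. The query limit is therefore $O(L^7\Phi_1/\gamma^2)$.

\subsection{Analysis of \LT}

\subsubsection*{Completeness and Soundness}
For a stratum $S$ we have $\E X=\sum_{x\in S}\min(P(x),Q(x))$ and $\E X^2\le q^2$. By Lemma~\ref{lem:mass}, Lemma~\ref{lem:mlmc} applies with $V=O((q^2d+q)\log(2n))$. Since $\log(2n)=O(L+\log A)$, the mean squared error of $Z_S$ is at most $\xi^2$ for large $A$.

The sum of the errors over all strata thus has root mean square at most $J\xi=\tau$. With probability at least $3/4$ it is at most $2\tau$ in absolute value. The set $S_*$ contributes less than $3\tau$ to $\sum_x\min(P(x),Q(x))$. So with probability at least $3/4$, the value $1-\sum_SZ_S$ is within $5\tau<\gamma/2$ of $\dtv(P,Q)$, and the answer is correct.

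\subsubsection*{Query Complexity}
One copy of $X_k-X_{k/2}$ takes at most $2kd$ queries, so a stratum takes at most $2nd\log(2n)$. By \eqref{eq:strata}, $nd=O(L^2(q^2d^2+qd)/\xi^2)=O(L^4\Phi_2/\gamma^2)$. There are at most $L$ strata, so the total is $O(L^6\Phi_2/\gamma^2)$.

Majority voting and \eqref{eq:ent} now give both parts of Theorem~\ref{thm:upper}. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Properties of the Hard Samplers}

\begin{proof}[Proof of Lemma~\ref{lem:dist}]
The terminals that are not full have total length $\Pr(\mathrm{Bin}(4d,1/2)<d)\le e^{-d/2}$. Let $w'$ be the length of the part of $E$ inside full terminals. Then $w'\ge w-e^{-d/2}$.

There are at most $2^{10d}$ terminals. The light cells that contain a terminal endpoint or a median point in their interior thus have total length at most $2\cdot2^{10d}\cdot2^{-11d}$. On every other light cell $f$ is constant, so $|P(x)-Q(x)|=\int_{C_x}|f-1|$. On an exceptional cell these two quantities differ by at most $\int_{C_x}(f+1)$. Pointwise we have $\E f\le\frac32\E f_0=\frac32$. Hence the light cells contribute $\E\int_E|f-1|$ to $2\E\,\dtv(P,Q)$, up to an error of $5\cdot2^{-d}$.

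Let $\Gamma$ be the expected contribution of the cells that are not light, plus the expected integral of $|f-1|$ over the part of $E$ outside full terminals. Tags affect neither term. For a full terminal $v$, the average of $|f-1|$ over $E\cap v$ is
\[
\max\big(|m(k_v)-1|,\ \kappa z(k_v)m(k_v)\big)=|m(k_v)-1|+z(k_v)g(k_v).
\]
Since $k_v\sim\mathrm{Bin}(d,1/2)$, the first assertion follows.

Group the signs by their ancestor of depth $d$. This gives $4^d$ independent groups. Changing one group only redistributes a mass of $4^{-d}$, so it changes $\dtv(P,Q)$ by at most $4^{-d}$. By the Efron--Stein inequality the variance is at most $4^{-d}$. Chebyshev's inequality gives the second assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dice}]
Up to endpoints, the cells of a queried interval form a real interval $I$. If $|I|=0$, the query has mass zero in every instance and the simulator answers it by the fixed convention. Otherwise it suffices to sample a point from $f$ conditioned on $I$ and to report its cell.

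Let $i$ be the largest integer with $4^{-i}\ge|I|$. Then $I$ contains a node of depth $i+2$, and it is covered by one node, or two adjacent nodes, of depth $i$. An \emph{attempt} consists of three steps.
\begin{enumerate}
\item If one node covers $I$, select it. Otherwise roll the die at the lowest common ancestor of the two nodes. Select the node that lies inside the resulting child, and fail if neither does.
\item Roll dice downward from the selected node until the current node is contained in a terminal. Draw $y$ uniformly from the current node. If the terminal is full, read its tag.
\item Fail if $y\notin I$. Otherwise output $y$ with probability $f(y)/(2f_0(y))$, and fail with the remaining probability.
\end{enumerate}
The ratio in the last step lies in $[1/4,3/4]$ and is determined by $y$, $\kappa$ and the tag.

Two adjacent nodes of equal depth descend from adjacent children of their lowest common ancestor through outer children only. Each of those steps has probability exactly $1/4$. So the first step selects the nodes in proportion to their $f_0$-masses, and a successful attempt has law $f$ conditioned on $I$. Every die outcome has probability at least $1/8$. Considering the node of depth $i+2$ inside $I$ shows that an attempt succeeds with probability at least $8^{-3}/4=2^{-11}$.

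The simulator answers each query by making attempts until one succeeds, and gives up after $N$ attempts in all. Without this limit it would make at most $2^{11}N_0$ attempts in expectation. So it gives up with probability at most $2^{-7}<0.01$.

An attempt reads at most one tag and rolls at most one die of each depth. Hence at most $N$ dice of each depth are ever rolled. Given the instance and the past, the descent in the second step is at any specified node after $j$ moves with probability at most $2^{-j}$. The expected number of repeated rolls in one attempt is therefore at most $1+\sum_{j\ge0}\min(1,N2^{-j})\le\log N+4$.
\end{proof}

\subsection{Common Setup}

We first dispose of small $t$.

\begin{cl}\label{cl:two}
If $t\ge2$ and $w=W(t)\ge8\gamma$, then distinguishing $P=Q$ from $\dtv(P,Q)\ge\gamma$ has cost $\Omega(w^2/\gamma^2)$.
\end{cl}

\begin{proof}
There is a set $B$ with $\min(Q(B),1-Q(B))\ge w/4$. If some atom exceeds $1/2$, take that atom; its complement has mass $W(2)\ge w$. Otherwise take any set with mass in $[1/4,3/4]$.

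Let $P$ equal $Q\cdot(1+\gamma/Q(B))$ on $B$ and $Q\cdot(1-\gamma/(1-Q(B)))$ elsewhere. Then $\dtv(P,Q)=\gamma$ and $\ell_\infty(P,Q)\le4\gamma/w\le1/2$. On any interval the two conditional laws have likelihood ratio $1\pm O(\gamma/w)$, so their Kullback--Leibler divergence is $O(\gamma^2/w^2)$. Stop the tester after $100$ times its cost, and apply the chain rule and Pinsker's inequality.
\end{proof}

Let $C_0$ be a large absolute constant. For small enough $c$, Claim~\ref{cl:two} proves (a) when $t<C_0\Lambda$. It proves (b), with $\eps=0$, when $t<C_0\Lambda^2$. So we assume $t\ge C_0\Lambda$ in (a) and $t\ge C_0\Lambda^2$ in (b). Then $d\ge t/12$ is large, $e^{-d/2}\le\gamma/100$, and $w'\ge w/2$.

Let $N_0$ be the cost of the tester. We may assume $N_0\le t^2/\gamma^2$, so that $\log(2N)=O(\Lambda)$. A correct tester makes a query with probability at least $1/3$, so $N=O(N_0)$. Thus $\rho=O(N_0\Lambda)$.

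A \emph{transcript} records the private randomness of the simulator, its rolls, and the tags it reads. Suppose that two random instances satisfy the two promises, each with probability at least $0.99$. By Lemma~\ref{lem:dice}, the laws of their transcripts are then at total variation distance at least $1/3-0.04>1/4$.

We will take $\beta=\sigma/\sqrt d$ with $0<\sigma\le1$. Put $\lambda=\ln\frac{1+\beta}{1-\beta}\in[2\beta,3\beta]$. Then
\begin{equation}\label{eq:m}
m(k)=e^{\lambda(k-k_*)},\qquad\text{where}\quad k_*=\frac d2-\frac{d\ln(1-\beta^2)}{2\lambda}\in\Big[\frac d2,\frac{d+\sqrt d}2\Big].
\end{equation}
Finally, let $r_u$ be the number of repeated rolls at the node $u$, so that $\E\sum_ur_u\le\rho$.

\subsection{Proof of Part (a)}

Take $\kappa=0$ and $z\equiv0$. The choice $\beta=0$ gives $P=Q$. For the other instance take $\sigma=C_1\gamma/w$, where $C_1$ is a large constant and $C\ge C_1$. By \eqref{eq:m},
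\[
\E|m(k)-1|\ge(1-e^{-\sigma})\Pr\big(k\le(d-\sqrt d)/2\big)=\Omega(\sigma).
\]
By Lemma~\ref{lem:dist}, $\dtv(P,Q)\ge\gamma$ with probability at least $0.99$.

The likelihood ratio of a transcript under the second instance against the first is a product over the signed nodes. If the labels rolled at $u$ are $a_1,\dots,a_j$, its factor is
\[
\tfrac12\prod_i(1+\beta a_i)+\tfrac12\prod_i(1-\beta a_i).
\]
This equals $1$ when $j\le1$. When $j\ge2$, the inequality of arithmetic and geometric means bounds it below by $(1-\beta^2)^{j/2}\ge(1-\beta^2)^{r_u}$. The ratio is thus at least $1-\beta^2\sum_ur_u$, so the transcript laws are within $\beta^2\rho$ of each other. Hence $\beta^2\rho\ge1/4$, and
\[
N_0=\Omega\Big(\frac d{\sigma^2\Lambda}\Big)=\Omega\Big(\frac{tw^2}{\gamma^2\Lambda}\Big).
\]

\subsection{Proof of Part (b)}

Put
\[
R=\lfloor c_1\sqrt d/\Lambda\rfloor,\qquad\sigma=C_1\gamma\Lambda^2/w,\qquad\kappa=\beta R .
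\]
The constant $c_1\le1/2$ is chosen first, small enough for Claim~\ref{cl:mix}. Then $C_0$ is chosen large enough that $R\ge6$. Next $C_1$ is chosen large, and finally $C\ge\max(C_1,8)$. In particular $\sigma\le1$ and $\kappa\le1/2$.

Let $z_0(k)=1$ exactly when $k$ is congruent modulo $4R$ to an integer in $(k_*-R,k_*+R)$. The two instances use the tag rules $z_\theta(k)=z_0(k+\theta)$ with $\theta=0$ and $\theta=2R$.

\subsubsection*{The Distances Differ}
If $g(k)>0$, then $|1-1/m(k)|<\kappa$. This gives $|\ln m(k)|<2\kappa\le\lambda R$, and so $|k-k_*|<R$. It follows that $z_0g=g$ and $z_{2R}\,g=0$.

At least $R/12$ integers $k$ satisfy $|k-k_*|\le R/12$. For these, $|\ln m(k)|\le\kappa/4$, and so $g(k)=m(k)(\kappa-|1-1/m(k)|)\ge\kappa/4$. They lie within $\sqrt d$ of $d/2$, so each has binomial probability $\Omega(1/\sqrt d)$. Therefore
\[
w'\,\E g(k)=\Omega(w\kappa R/\sqrt d)=\Omega(w\sigma R^2/d)=\Omega(c_1^2C_1\gamma).
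\]
For large $C_1$, Lemma~\ref{lem:dist} shows that the mean distance for $\theta=0$ exceeds the mean distance for $\theta=2R$ by at least $3\gamma$. Let $\eps$ be the smaller mean plus $\gamma$. Then $\eps+\gamma\le1$. With probability at least $0.99$ each, $\theta=2R$ gives $\dtv(P,Q)\le\eps$ and $\theta=0$ gives $\dtv(P,Q)\ge\eps+\gamma$.

\subsubsection*{Few Signs Are Learned}
Let $\Delta_u$ be the sum of the labels rolled at a signed node $u$. Call $u$ \emph{exposed} if $|\Delta_u|>3/\beta$.

\begin{cl}\label{cl:exposed}
In either instance, more than $d/2$ nodes are exposed with probability at most $4\beta^2\rho/d$.
\end{cl}

\begin{proof}
Condition on the signs. A label rolled at $u$ has mean $\beta s_u/2$. Let $\Delta'_u$ be the sum of the centered labels of the repeated rolls at $u$. Each repeated roll increases $\sum_u\Delta_u'^2$ by at most $1$ in conditional expectation, and the number of rolls is bounded. Hence $\E\sum_u\Delta_u'^2\le\rho$.

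We have $|\Delta_u|\le1+\beta r_u/2+|\Delta'_u|$. An exposed node thus has $r_u>\beta^{-2}$ or $\Delta_u'^2>\beta^{-2}$. The expected number of exposed nodes is at most $2\beta^2\rho$, and Markov's inequality applies.
\end{proof}

\subsubsection*{The Shift Stays Hidden}
Fix a transcript with at most $d/2$ exposed nodes. For each signed node $u$, let $\pi_u$ be the law on $\{\pm1\}$ with $\pi_u(s)$ proportional to $\prod(1+\beta sa)$, the product being over the labels $a$ rolled at $u$. Let $\pi$ be the product of these laws.

For a node $v$ below $u$, let $k_{uv}$ count the turns from $u$ to $v$ whose label agrees with the sign of the node they leave. Let $n_u$ be the number of full terminals inside $u$ whose tags were read. For $\theta\in\Z/4R\Z$ define
\[
G_u(\theta)=\Pr_{s\sim\pi}\big(z_0(\theta+k_{uv})\text{ equals the recorded tag for each of these terminals }v\big).
\]
The simulator's choices are determined by the earlier entries of the transcript. Given the signs, the likelihood of the transcript is therefore the product of its roll probabilities and of the indicators that its tags are right. Averaging over the signs shows that its likelihood under the rule $z_\theta$ is $G_{\rm root}(\theta)$ times a factor that does not depend on $\theta$.

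Call a turn \emph{free} if the node it leaves is not exposed. Put $h=\lfloor d/(2\log(2N))\rfloor$ and $\zeta=1/(100N)$. For large $C_0$ we have $h\ge1$ and $h=\Omega(d/\Lambda)$.

\begin{cl}\label{cl:mix}
Suppose that the path from $u$ to $v$ has at least $h$ free turns. Then, under $\pi$, the probabilities of the $4R$ residues of $k_{uv}$ are within a factor $e^\zeta$ of each other.
\end{cl}

\begin{proof}
The count $k_{uv}$ is a sum of independent Bernoulli variables. At a node $u'$ that is not exposed, the odds of the two signs are $e^{\lambda\Delta_{u'}}\in[e^{-9},e^9]$. So the parameter $p$ of a free turn satisfies $p(1-p)\ge c_0:=e^{-9}/4$. For $0<j<4R$,
\[
\big|1-p+pe^{2\pi\mathrm ij/(4R)}\big|^2=1-4p(1-p)\sin^2\frac{\pi j}{4R}\le1-\frac{c_0}{R^2}.
\]
By Fourier inversion, each residue has probability $1/(4R)$ up to a relative error of at most $4R\exp(-c_0h/(2R^2))$. We have $h/R^2=\Omega(\Lambda/c_1^2)$ and $R/\zeta=2^{O(\Lambda)}$. For small $c_1$ the relative error is at most $\zeta/4$, which suffices.
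\end{proof}

\begin{cl}\label{cl:flat}
Suppose that $n_u\ge1$, and that every path from $u$ to a full terminal whose tag was read has at least $h\log(2n_u)$ free turns. Then $\max G_u\le e^{n_u\zeta}\min G_u$.
\end{cl}

\begin{proof}
We use induction on $n_u$. Descend from $u$, always to a child with the largest value of $n$, until $h$ free turns have been made. The hypothesis ensures that this is possible. Let $u'$ be the node reached, and let $\mathcal V$ be the set of children that were passed over on the way.

Each $v\in\mathcal V$ has $n_v\le n_u/2$, and $\sum_{v\in\mathcal V}n_v\le n_u-1$. If $n_v=0$, then $G_v\equiv1$. Otherwise, note that at most $h$ free turns separate $u$ from $v$. The relevant paths from $v$ thus have at least $h\log n_u\ge h\log(2n_v)$ free turns, and the induction hypothesis applies. In both cases $G_v$ takes values in $[\alpha_v,e^{n_v\zeta}\alpha_v]$, where $\alpha_v=\min G_v$.

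Signs in disjoint subtrees are independent under $\pi$. Taking the expectation over the signs on the path from $u$ to $u'$, we obtain
\[
G_u(\theta)=\E\Big[G_{u'}(\theta+k_{uu'})\prod_{v\in\mathcal V}G_v(\theta+k_{uv})\Big].
\]
Put $F(\theta)=\E\,G_{u'}(\theta+k_{uu'})\cdot\prod_v\alpha_v$. Then $F\le G_u\le e^{(n_u-1)\zeta}F$. Since $G_{u'}\ge0$, Claim~\ref{cl:mix} gives $\max F\le e^\zeta\min F$. The claim follows.
\end{proof}

Every path from the root to a full terminal has $d$ turns, of which at least $d/2\ge h\log(2N)$ are free. At most $N$ tags are read. By Claim~\ref{cl:flat}, the likelihoods of our transcript in the two instances are within a factor $e^{N\zeta}=e^{0.01}$ of each other. This is trivially true if no tag is read.

Together with Claim~\ref{cl:exposed}, this bounds the distance between the transcript laws by $0.01+4\beta^2\rho/d$. That distance is at least $1/4$, so
\[
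N_0=\Omega\Big(\frac d{\beta^2\Lambda}\Big)=\Omega\Big(\frac{d^2}{\sigma^2\Lambda}\Big)=\Omega\Big(\frac{t^2w^2}{\gamma^2\Lambda^5}\Big).
\]
This proves Theorem~\ref{thm:lower}. \qed

\section{Standard Distributions}\label{app:std}

\begin{proof}[Proof of Corollary~\ref{cor}]
An integer random variable with standard deviation $n$ has entropy at most $\frac12\log(2\pi e(n^2+1/12))$. So each listed distribution has $H(Q)=O(\log n)$, and Theorem~\ref{thm:upper} gives the upper bounds.

Each also has $\max_xQ(x)=O(1/n)$. This is immediate for the uniform and geometric distributions, and follows from Stirling's formula for the other two. Hence $W(t)=1$ for some integer $t=\log n-O(1)$, and $t\ge2$ for large $n$. With this $t$ and small enough $c'$, the conditions on $\gamma$ imply the hypotheses of parts (a) and (b) of Theorem~\ref{thm:lower}, which give the lower bounds.
\end{proof}

\end{document}
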